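# WHAT ADDITIONAL POSTERIORS ARE WORTH TO EFFICIENT PU LEARNERS, ASSUMING OBFUSCATION AND ONE-WAY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior-based Positive and Unlabeled (PU) learning trains a classifier on subsets that each carry a class posterior. It summarizes their value by an effective training set size $N$. We determine what replaces $N$ when the learner must be efficient and unlabeled data are free. The replacement is a curve, the *hinge profile* of the training set. Efficient learnability is always monotone in this curve, up to sampling fluctuations. Assuming indistinguishability obfuscation and one-way functions, we prove a converse. For training sets up to any prescribed polynomial size, every efficiently computable monotone condition on the curve is, within an explicit margin, the learnability criterion of some problem. The hardness half holds at all polynomial sizes. Consequently, once $N$ exceeds a fixed polynomial in the security parameter, $n$ uncertain annotations can be worth order $\sqrt{nN}$ fully labeled examples, and never more. The constructed problems are artificial, and the results are asymptotic.

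## 1 INTRODUCTION

PU learning replaces negative labels by an unlabeled sample with a known class prior (du Plessis et al., 2014; Kiryo et al., 2017). Related methods learn from several unlabeled sets with different class proportions (Lu et al., 2019; Scott & Zhang, 2020). The postPU method (Anonymous) combines such subsets with variance-minimizing weights. It interprets the reciprocal $N$ of its variance bound as the size of an equivalent supervised training set. Other recent work also uses a scalar exchange rate between weak and clean labels (Xu et al., 2026).

However, a variance bound gives a guarantee only if the empirical risk can be minimized. Efficient learners can need many more examples than unrestricted ones (Decatur et al., 1999; Blanc et al., 2025b). Their needs can also depend on label accuracy (Yi et al., 2016) and on the type of noise (Blanc et al., 2025a). These separations do not say which dependences on the posteriors are possible.

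The closest work is in cryptography. Ishai et al. (2022), using idealized obfuscation, showed that wiretap coding against an efficient eavesdropper is possible exactly when she cannot simulate the receiver's channel. Ishai et al. (2023) proved this for binary inputs from indistinguishability obfuscation and injective pseudorandom generators. The principle that simulation, in the sense of Blackwell (1953), is the right comparison for efficient parties is theirs. So is the idea of list decoding inside an obfuscated circuit. Their theorem separates a given pair of channels at a block length fixed by the encoder. We construct one learning problem with a prescribed boundary across all training sets. Its hardness persists when the sample is much longer than the obfuscated program.

Assuming indistinguishability obfuscation and one-way functions, our contributions are as follows.

**A classification:** Fix finitely many posteriors and vary the subset sizes on a common polynomial scale. Up to closure, the possible regions of efficient learnability are exactly the sets that are upward closed in the hinge profile (Theorems 1–3).

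**The exact supervised equivalent:** Let $p$ be the class prior. An annotation with posterior $\pi$ adds order $(\pi-p)^2$ to $N$. Its largest possible value to an efficient learner is of order $|\pi-p|$. We find the exact constant when the total value is sufficiently large (Corollary 1).

**Thresholds at any precision:** For every rational $t\in[p,1)$, some problem is efficiently learnable from any fixed posterior above $t$, but from no polynomial number of examples with posteriors at most $t$ (Corollary 2).

## 2 PRELIMINARIES: POSTERIOR-BASED PU LEARNING

An *instance* is a pair $(P_1,P_0)$ of class-conditional distributions. An example with posterior $\pi$ is drawn from $\pi P_1+(1-\pi)P_0$. Fix a rational prior $p\in(0,1)$, and call examples with posterior $p$ unlabeled. The target is the balanced risk used by postPU:

$$\mathcal R(g)=\tfrac12P_1(g=0)+\tfrac12P_0(g=1).$$

A *design* $D=(\pi_i,n_i)_{i\le m}$ supplies $n_i$ examples with posterior $\pi_i$, all independently. The posteriors are distinct and known.

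Everything is indexed by a security parameter $\kappa$. Designs have polynomial size, and hypotheses on them are required for all large $\kappa$. A *problem* is a sequence of sets of instances on strings of polynomial length. An *efficient learner* is a polynomial-size randomized circuit that outputs any circuit $g$. It may also draw polynomially many unlabeled examples. We call a problem

- *learnable from $D$* if some efficient learner has worst-case expected risk tending to zero;
- *hard from $D$* if every efficient learner has worst-case expected risk at least $1/2-\mathrm{negl}(\kappa)$.

Here negligible means $\kappa^{-\omega(1)}$.

**Effective training set size:** As the unlabeled pool grows, the effective size of postPU tends to

$$N(D)=\frac{4\sum_i n_i(\pi_i-p)^2}{p^2+(1-p)^2}.\tag{1}$$

The following standard bound is verified in supplementary material A.

**Proposition 1.** *Given at least $\sum_i n_i$ unlabeled examples, exact minimization of the unbiased postPU zero-one risk over a finite class $\mathcal G$ has expected excess risk $O(\sqrt{\log(2|\mathcal G|)/N(D)})$.*

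**Cryptographic assumption:** Write $\approx$ for indistinguishability by polynomial-size circuits. An *indistinguishability obfuscator* $\mathcal O$ is an efficient randomized compiler that preserves a circuit's function and satisfies $\mathcal O(C)\approx\mathcal O(C')$ for equivalent circuits of equal size.

**Assumption 1.** *Indistinguishability obfuscation and one-way functions exist, with security against polynomial-size circuits.*

Jain et al. (2021) construct obfuscation from well-studied assumptions. One-way functions give pseudorandom generators of any polynomial stretch (Håstad et al., 1999). They also give puncturable pseudorandom functions (Goldreich et al., 1986; see Sahai & Waters, 2014). These are pseudorandom functions $F_K:\{0,1\}^\kappa\to\{0,1\}^\kappa$ with an additional property. For each $u$, a punctured key evaluates $F_K$ everywhere except at $u$, and $F_K(u)$ is indistinguishable from uniform given that key.

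We read values of $F_K$ as fractions in $[0,1)$. Rounding probabilities to $\kappa$ bits has negligible effect and is suppressed.

## 3 EFFICIENT PU LEARNING FORMULATION

The *hinges* are the functions

$$h_t^+(\pi)=(\pi-t)_+\quad(p\le t\le1),\qquad h_t^-(\pi)=(t-\pi)_+\quad(0\le t\le p).$$

We call $t$ the *knot*. The *hinge profile* of a design is

$$H_D(h)=\sum_i n_i\,h(\pi_i).\tag{2}$$

It records how much evidence the design holds beyond each level of confidence.

### 3.1 MONOTONICITY PRINCIPLE

The first result is a finite-sample form of Blackwell's comparison. It needs no cryptographic assumption.

**Theorem 1.** *Suppose $H_D(h)\le H_{D'}(h)$ for every hinge $h$. Enlarge each subset of $D'$ from $n_i'$ to $n_i'+\kappa\lceil\sqrt{n_i'}\rceil$ examples. Then every problem learnable from $D$ is learnable from the enlarged design.*

The proof is in supplementary material B.1.

### 3.2 REALIZING EVERY MONOTONE CRITERION

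Fix a polynomially bounded integer $M\ge\kappa$, and set

$$\mathcal T=\{pi/M:0\le i\le M\}\cup\{p+(1-p)i/M:0\le i\le M\},\qquad \Delta=\kappa^2\sqrt M.$$

The $2M+2$ hinges with knots in $\mathcal T$ are the *grid hinges*. A *criterion* is a coordinatewise nondecreasing function

$$\Psi:\{0,\dots,M\}^{2M+2}\to\{0,1\}$$

computed by a polynomial-size circuit, with one coordinate per grid hinge. For a real vector $H$, let $[H]$ be obtained by rounding down and clipping to $[0,M]$. Write $\Psi(H)=\Psi([H])$. Scalars are added coordinatewise.

**Theorem 2.** *Under Assumption 1, for every criterion $\Psi$ there is a problem with the following properties.*

1. *One class $\mathcal G$ of at most $2^\kappa$ polynomial-size circuits contains a zero-risk classifier for every instance.*
2. *The problem is learnable from every design that contains a subdesign $D$ of at most $M$ examples with $\Psi(H_D-\Delta)=1$.*
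3. *The problem is hard from every design $D$, of any polynomial size, with $\Psi(H_D+\Delta)=0$.*

By Proposition 1, exhaustive postPU solves all these problems once $N/\kappa\to\infty$. Minimizing the empirical risk over our class $\mathcal G$ is an NP optimization problem. Some complexity assumption is therefore necessary for this construction.

### 3.3 CLASSIFICATION OF LEARNABLE REGIONS

Fix distinct rational posteriors $\pi_1,\dots,\pi_m\ne p$. For $v\in[0,\infty)^m$, let $D(v)$ have sizes $n_i=\lceil\kappa^5v_i\rceil$, and put $H_v(h)=\sum_i v_ih(\pi_i)$. Write $v\preceq w$ if $H_v\le H_w$ at every hinge. The *region* of a problem is the set of $v$ for which it is learnable from $D(v)$.

**Theorem 3.** *The closure of every region is upward closed under $\preceq$. Under Assumption 1, every closed set that is upward closed under $\preceq$ is exactly the region of some problem.*

The proof combines Theorems 1 and 2 and is given in supplementary material B.2.

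**Illustration:** On finitely many posteriors, any convex $\varphi\ge0$ with $\varphi(p)=0$ agrees with a nonnegative combination of hinges. Hence $\{v:\sum_i v_i\varphi(\pi_i)\ge1\}$ is a region. Eq. (1) corresponds to $\varphi=(\pi-p)^2$, but $|\pi-p|^a$ occurs for every $a\ge1$. Finite unions and intersections of these regions occur too. Thus a problem may require two kinds of annotation together, and its region need not be convex.

## 4 IMPLEMENTATION

The labels in our problem are pseudorandom. Each example carries an obfuscated program that reveals labels to anyone who demonstrates a large enough profile.

**Labels:** A *point* is a pair $x=(b,u)\in\{1,\dots,\kappa\}\times\{0,1\}^\kappa$, and $b$ is its *block*. A pseudorandom generator expands a $\kappa$-bit seed into keys $K_b$, $J_b$ and $J_{b,t}$, for all blocks $b$ and knots $t\in\mathcal T$. These keys define the label in three steps.

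- The value $F_{J_b}(u)$ selects a knot $\tau(x)$ uniformly from $\mathcal T$.
- The point is *marked* if $F_{J_{b,\tau(x)}}(u)<1/M$. Put $r(x)=\tau(x)$ if it is marked, and $r(x)=p$ otherwise.
- Its label is $c(x)=\mathbf 1\{F_{K_b}(u)<r(x)\}$.

The marks will let the proof generate arbitrarily many weakly annotated examples without storing them in the program.

**Program:** Define $\ell_h(y)=y-t$ for $h=h_t^+$ and $\ell_h(y)=t-y$ for $h=h_t^-$. Thus $h=\max(\ell_h,0)$.

---

**Algorithm 1** $\mathrm{Lock}[c]$

**Require:** A point $x$, and a family $z=(Z_{b,h})$ of subsets of $\{0,1\}^\kappa$, indexed by blocks and grid hinges, each of size at most $M$.

1. If the input is malformed, return $\bot$.
2. Compute $\hat H_b(h)=\sum_{u\in Z_{b,h}}\ell_h(c(b,u))$ for all $b,h$.
3. Say that block $b$ *passes* if $\Psi(\kappa\hat H_b)=1$.
4. Return $c(x)$ if all blocks pass, and $\bot$ otherwise.

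---

**Instances:** Call a seed *good* if both labels have density at least $\min(p,1-p)/2$ in every block. All but a negligible fraction of seeds are good (supplementary material C.1).

An instance is specified by a good seed and an obfuscation $W=\mathcal O(\mathrm{Lock}[c])$. To sample from $P_y$, choose $b$ uniformly, choose $u$ uniformly subject to $c(b,u)=y$, and output $(W,b,u)$.

Before obfuscation, each circuit is padded to the largest size of the circuits that replace it in the proof. These sizes will be bounded by a fixed polynomial in $\kappa$, $M$ and the size of $\Psi$. They do not depend on the design.

## 5 THEORETICAL ANALYSIS

We now prove Theorem 2. Part 1 holds with one classifier $(W,x)\mapsto c(x)$ per seed.

### 5.1 THE EFFICIENT LEARNER

Index the examples of the subdesign by $j$. Denote their points by $(b_j,u_j)$, their posteriors by $\pi_j$, and their hidden labels by $Y_j$. The points are distinct except with negligible probability. The learner takes

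$$Z_{b,h}=\{u_j:b_j=b,\ h(\pi_j)>0\}.$$

For distinct points, $\hat H_b(h)$ is a sum of at most $M$ independent terms $\mathbf 1\{b_j=b\}\ell_h(Y_j)\in[-1,1]$. Their total mean is $H_D(h)/\kappa$. By Hoeffding's inequality, this sum falls more than $\kappa\sqrt M$ below its mean with probability at most $e^{-\kappa^2/2}$.

A union bound gives $\kappa\hat H_b\ge H_D-\Delta$ for every $b$, except with negligible probability. All blocks then pass, so $x\mapsto W(z,x)$ has zero risk. This proves part 2.

### 5.2 THE LOWER BOUND

Append to $D$ the learner's unlabeled examples and one test example with posterior $y\in\{0,1\}$. Each hinge value increases by at most one, so the resulting profile $H$ satisfies

$$\Psi(H+\Delta-1)=0.\tag{3}$$

Let $x_1,\dots,x_n$ be all the sampled points, with posteriors $\pi_1,\dots,\pi_n$. We show that, for a random instance,

$$(W,x_1,\dots,x_n)\approx(\mathcal O(\bot),\ n\text{ independent uniform points}).\tag{4}$$

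Here $\bot$ also denotes the constant circuit. The right side does not depend on $y$. Hence the probability that the learner predicts 1 on the test example depends negligibly on $y$, which proves part 3. By security of the generator, we may take all keys to be independent and uniform.

**Weak and strong examples:** Call a grid hinge *unsaturated* if $H(h)\le M$. Let $t_+$ be the smallest knot with $h_{t_+}^+$ unsaturated. Let $t_-$ be the largest knot with $h_{t_-}^-$ unsaturated. Both exist because $h_1^+=h_0^-=0$.

Let $a_+$ be the next knot above $t_+$, or 1 if there is none. Define $a_-$ symmetrically. Then $a_-<p<a_+$. An example is *weak* if its posterior lies in $[a_-,a_+]$, and *strong* otherwise.

Each example above $a_+$ contributes at least $(1-p)/M$ to $H(h_{t_+}^+)\le M$. Each example below $a_-$ contributes at least $p/M$ to $H(h_{t_-}^-)\le M$. Whatever the size of the design, it therefore has at most $M^2/(p(1-p))$ strong examples.

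**Ideal sampling:** Start with an empty table $\Gamma$, and generate the points as follows.

- For a weak example, draw $a\in\{a_-,a_+\}$ with mean $\pi_j$. Choose a uniform block, then a uniform marked point $x_j$ in that block with $\tau(x_j)=a$.
- For a strong example, choose $x_j$ uniformly and record $\Gamma(x_j)=\pi_j$.

We discard the negligible event that table points collide. Define $c^\Gamma$ like $c$, with $r(x)$ replaced by $\Gamma(x)$ on the table. The bound on strong examples bounds the size of this circuit.

The next two lemmas are proved in supplementary material C.

**Lemma 1.** *The real points together with $\mathcal O(c)$ are indistinguishable from the ideal points together with $\mathcal O(c^\Gamma)$.*

**Lemma 2.** *Let $\Lambda(s_1,\dots,s_\kappa;z)$ and $A_b(s_b;z)$ be polynomial-size circuits. Suppose that $\Lambda$ returns $\bot$ unless $A_b(s_b;z)=1$ for every $b$. Suppose also that, for uniform $s_b$,*

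$$\Pr[A_b(s_b;z)=1]\le1/32\quad\text{for every fixed }b,z.$$

*Then, for independent uniform $s_1,\dots,s_\kappa$, we have $\mathcal O(\Lambda(s;\cdot))\approx\mathcal O(\bot)$. The required padding is a fixed polynomial in $\kappa$ and the sizes of these circuits.*

Obfuscation security lets us replace $W$ by $\mathcal O(\mathrm{Lock}[\mathcal O(c)])$. Apply Lemma 1, and then remove the inner obfuscation in the same way. This gives

$$(W,\text{real points})\approx(\mathcal O(\mathrm{Lock}[c^\Gamma]),\text{ideal points}).\tag{5}$$

**Each block rarely passes:** Ideal sampling uses only the keys $J_b,J_{b,a_-},J_{b,a_+}$. Let $s_b$ consist of the remaining keys of block $b$. Condition on the sampling keys, the ideal points and $\Gamma$. The $s_b$ remain independent and uniform.

For an unsaturated hinge $h$, let $H_b(h)$ be the sum of $h(\pi_j)$ over strong examples in block $b$. Their blocks were chosen independently, and $\sum_jh(\pi_j)^2\le M$. Hoeffding's inequality gives

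$$H_b(h)\le H(h)/\kappa+\kappa\sqrt M/4\tag{6}$$

except with probability $e^{-\kappa^2/8}$. We may therefore assume that the conditioning satisfies (6) for all $b$ and all unsaturated $h$.

Fix an input $z$ and a block $b$. Replace the pseudorandom functions keyed by $s_b$ with random functions. Labels at distinct points are now independent. A table point has label mean $\pi_j$. Any other point has label mean within $1/M$ of $[a_-,a_+]$, since a mark with a knot other than $a_\pm$ has probability only $1/M$.

The knot of an unsaturated upper hinge is at least $a_+-1/M$. That of an unsaturated lower hinge is at most $a_-+1/M$. Thus each point outside the table contributes at most $2/M$ to $\mathbb E\hat H_b(h)$. It follows that

$$\mathbb E\hat H_b(h)\le H_b(h)+2.$$

The score is a sum of at most $M$ independent terms, each with range of length one. It exceeds its mean by $\kappa\sqrt M/4$ with probability at most $e^{-\kappa^2/8}$. Except with negligible probability, every unsaturated hinge therefore satisfies

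$$\kappa\hat H_b(h)\le H(h)+\Delta/2+2\kappa\le H(h)+\Delta-1.$$

At a saturated hinge, $[H+\Delta-1]$ already equals the maximum value $M$. By monotonicity and (3), block $b$ fails.

The test makes polynomially many function evaluations. With pseudorandom functions restored, its passing probability is thus at most $1/32$ for large $\kappa$. This holds uniformly over $b$, $z$ and the conditioning, because a distinguisher can have a worst choice hard-wired.

**Conclusion of the proof:** Apply Lemma 2 with input $(z,x)$ and with $A_b$ the test of block $b$. It replaces the program in (5) by $\mathcal O(\bot)$, jointly with the ideal points.

The sampling keys now occur only in the rejection sampling of weak points. Replace their functions by random functions. Except with negligible probability, all trial points are distinct, and acceptance of a fresh trial is independent of its location. The accepted points are thus negligibly close to independent uniform points. This proves (4) and Theorem 2. $\square$

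## 6 APPLICATIONS

### 6.1 THE EQUIVALENT NUMBER OF LABELED EXAMPLES

Define

$$L(D)=\underbrace{\sum_i n_i\frac{(\pi_i-p)_+}{1-p}}_{L_+}+\underbrace{\sum_i n_i\frac{(p-\pi_i)_+}{p}}_{L_-}.\tag{7}$$

For a fully labeled design, $L$ is its size. For a design of size $n$, Cauchy–Schwarz gives $L=O(\sqrt{nN})$, with a constant depending only on $p$.

**Corollary 1.** *Let $D$ have $n\ge1$ examples, with $L(D)\ge\kappa^3\sqrt n$.*

1. *Every problem learnable from $D$ is learnable from a fully labeled design of size $(1+o(1))L(D)$.*
2. *Under Assumption 1, some problem learnable from $D$ is hard from every design $D'$ with $L(D')\le(1-\delta)L(D)$, for every constant $\delta>0$.*

*Proof.* By convexity, $\lceil L_+\rceil$ positives and $\lceil L_-\rceil$ negatives have profile at least $H_D$. Since $n\ge L$, the hypothesis gives $L\ge\kappa^6$. The enlargement in Theorem 1 is therefore $O(\kappa\sqrt L)=o(L)$, proving part 1.

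For part 2, take $M=n$. Let $\Psi$ require its argument to be at least $[H_D-\Delta]$ at both hinges with knot $p$. Then $\Psi(H_D-\Delta)=1$. At one of these two hinges, $H_{D'}$ falls short of $H_D$ by at least $\delta\min(p,1-p)L(D)/2$. This exceeds $2\Delta+1$ for large $\kappa$, since $L(D)\ge\kappa\Delta$. Hence $\Psi(H_{D'}+\Delta)=0$, and Theorem 2 applies. $\square$

**Illustration:** Take $p=1/2$ and any integer $a\ge1$. Corollary 1 gives one problem with the behavior in Table 1. The design with much larger $N$ is the one on which efficient learning fails. In case A, $L=\sqrt{nN/2}$, so the Cauchy–Schwarz bound is attained.

Table 1: Two designs for the same problem, under Assumption 1.

| | Examples | Posteriors | $N$ | Exhaustive postPU | Efficient learning |
|---|---|---|---|---|---|
| case A | $\kappa^{2a+6}$ | $(1+\kappa^{-a})/2$ | $2\kappa^6$ | risk $\to0$ | learnable |
| case B | $\lfloor\kappa^{a+6}/2\rfloor$ | 0 and 1 | $\sim\kappa^{a+6}$ | risk $\to0$ | hard |

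### 6.2 THRESHOLDS IN ANNOTATION PRECISION

**Corollary 2.** *Under Assumption 1, for every rational $t\in[p,1)$ there is a problem with both of the following properties. It is learnable from $\kappa^5$ examples of any fixed posterior above $t$. It is hard from every polynomial-size design whose posteriors are at most $t$.*

*Proof.* Take $M=\kappa^5$, so that $\Delta=o(M)$. Let $h$ be the upper grid hinge with the smallest knot that is at least $t$. Let $\Psi$ require $H(h)\ge2\Delta$. The first design has $H(h)=\Omega(M)$, and the second has $H(h)=0$. Apply Theorem 2. $\square$

With $p=1/2$, random classification noise of rate $\eta$ produces the posteriors $\eta$ and $1-\eta$. Taking $t=1-\eta$ shows that every rational $\eta\in(0,1/2)$ is the exact noise threshold for efficient learning of some problem.

## 7 CONCLUSIONS

The effective training set size of postPU controls exhaustive risk minimization. Under Assumption 1, it does not determine what efficient learners can achieve. For them, monotonicity in the hinge profile is the only general constraint, within the margins of Theorems 1 and 2. For sufficiently informative designs, Eq. (7) is the exact worst-case supervised equivalent. Our problems place an obfuscated program in the features. Whether natural model classes behave similarly remains open.

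## REFERENCES

Anonymous. Positive and unlabeled learning incorporating additional posterior probabilities. Manuscript.

N. Bitansky, O. Paneth, D. Wichs. Perfect structure on the edge of chaos. TCC, 2016.

D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.

G. Blanc, Y. Huang, T. Malkin, R. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025a.

G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025b.

E. Boyle, K.-M. Chung, R. Pass. On extractability obfuscation. TCC, 2014.

S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 1999.

M. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. NeurIPS, 2014.

O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. J. ACM, 1986.

J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

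Y. Ishai, A. Korb, P. Lou, A. Sahai. Beyond the Csiszár–Körner bound: best-possible wiretap coding via obfuscation. CRYPTO, 2022.

Y. Ishai, A. Jain, P. Lou, A. Sahai, M. Zhandry. Computational wiretap coding from indistinguishability obfuscation. CRYPTO, 2023.

A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC, 2021.

R. Kiryo, G. Niu, M. du Plessis, M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. NeurIPS, 2017.

N. Lu, G. Niu, A. Menon, M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. ICLR, 2019.

A. Sahai, B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. STOC, 2014.

C. Scott, J. Zhang. Learning from label proportions: a mutual contamination framework. NeurIPS, 2020.

V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

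L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.

B. C. Xu, J. K. James, A. J. Ryu. From theory to decision rule: calibrating the noisy-label crossover for vision-language model weak supervision across three medical-imaging benchmarks. arXiv:2605.24771, 2026.

X. Yi, Z. Wang, Z. Yang, C. Caramanis, H. Liu. More supervision, less computation: statistical-computational tradeoffs in weakly supervised learning. NeurIPS, 2016.

## SUPPLEMENTARY MATERIALS

## A EFFECTIVE TRAINING SET SIZE

Count the unlabeled pool as a subset of size $n_0$. The postPU weights $\lambda_i^\pm$ minimize $\sum_i[(\lambda_i^+)^2+(\lambda_i^-)^2]/n_i$ subject to

$$\sum_i\lambda_i^+=\sum_i\lambda_i^+\pi_i=\sum_i\lambda_i^-=\tfrac12,\qquad\sum_i\lambda_i^-\pi_i=0.$$

These constraints make the estimator unbiased for $\mathcal R$. Solving the two least-squares problems gives the minimum $1/N'$, where

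$$N'=\frac{4\sum_{i<j}n_in_j(\pi_i-\pi_j)^2}{\sum_in_i[\pi_i^2+(1-\pi_i)^2]}.$$

This tends to Eq. (1) as $n_0\to\infty$. If $n_0$ is at least the size of $D$, keeping only the pairs involving the pool shows that $N'\ge N(D)/3$.

The squared ranges of the estimator's independent summands total $\sum_i(\lambda_i^+-\lambda_i^-)^2/n_i\le2/N'$. Hoeffding's inequality and a union bound give

$$\Pr\Big[\max_{g\in\mathcal G}|\hat{\mathcal R}(g)-\mathcal R(g)|>\epsilon\Big]\le2|\mathcal G|e^{-\epsilon^2N'}.$$

The excess risk is at most twice this maximum. Integrating the tail proves Proposition 1. $\square$

## B PROOF OF THEOREMS

### B.1 PROOF OF THEOREM 1

We use the submartingale coupling theorem of Strassen (1965). Let $\mu,\nu$ be finitely supported measures of equal mass with $\int(\pi-t)_+\,d\mu\le\int(\pi-t)_+\,d\nu$ for all real $t$. Then some Markov kernel maps $\mu$ to $\nu$ and has mean at least $\pi$ at each $\pi$ in the support of $\mu$.

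Let $\mu$ and $\nu$ count the posteriors above $p$ in $D$ and $D'$. Add mass at $p$ to equalize their totals. The required inequality holds for $t\ge p$ by hypothesis. For $t<p$, it follows from the case $t=p$ and equality of the masses.

Mix the resulting kernel with a point mass at $p$ so that its mean is exactly $\pi$. This cannot increase the mass sent to any posterior above $p$. Treat posteriors below $p$ symmetrically.

To simulate an example of posterior $\pi$, draw $\pi'$ from the kernel and take an unused example of posterior $\pi'$. Use unlabeled data when $\pi'=p$. The law of an example is affine in its posterior. With unlimited supplies, this procedure therefore reproduces the data of $D$ exactly.

The demand on subset $i$ of $D'$ is a sum of independent Bernoulli variables with mean at most $n_i'$. By Bernstein's inequality, it exceeds $n_i'+\kappa\sqrt{n_i'}$ with probability $e^{-\Omega(\kappa)}$. Running the original learner on the simulated data thus changes its expected risk negligibly. $\square$

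### B.2 PROOF OF THEOREM 3

Let $v$ lie in the closure of a region, let $v\preceq w$, and fix $\delta>0$. Choose $v'$ in the region with $v'\le v+\delta\mathbf 1$ coordinatewise. For large $\kappa$,

$$H_{D(v')}\le\kappa^5H_{v+2\delta\mathbf 1}\le H_{D(w+2\delta\mathbf 1)}.$$

The enlargement in Theorem 1 is $o(\kappa^5)$, so $w+3\delta\mathbf 1$ lies in the region. Letting $\delta\to0$ proves the first claim.

Now let $U$ be closed and upward closed. Take $M=\lceil\kappa^{11/2}\rceil$, so that $\Delta=o(\kappa^5)$. Consider the $v\in U$ for which $\kappa^5v$ is an integer vector of sum at most $M$. Let $\Psi$ accept $H$ if, for some such $v$,

$$H+2\Delta\ge\kappa^5H_v\quad\text{at every grid hinge}.$$

There are polynomially many such $v$, so $\Psi$ is a criterion. Take the problem given by Theorem 2.

If $w\in U$, then $v=\lceil\kappa^5w\rceil/\kappa^5$ lies in $U$. For large $\kappa$, it witnesses $\Psi(H_{D(w)}-\Delta)=1$. Hence $w$ lies in the region.

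Conversely, suppose $\Psi(H_{D(w)}+\Delta)=1$ for infinitely many $\kappa$. The witnesses $v_\kappa\in U$ satisfy $H_{v_\kappa}\le H_w+o(1)$ uniformly on the grid. The two hinges with knot $p$ show that the $v_\kappa$ are bounded, so they have a limit point $v\in U$. The grids become dense, and hinges are Lipschitz in the knot. Therefore $v\preceq w$, and $w\in U$. For every $w\notin U$, the problem is thus hard from $D(w)$. $\square$

## C PROOF OF LEMMAS

### C.1 PROOF OF LEMMA 1

**Densities:** Fix a block. Consider the set of its points with a given label, or the set of its marked points with a given knot. Let $\hat q$ be the density of this set, and let $q$ be its expected density under random functions. For marked points, $q=1/(M(2M+1))$. For labels, $q$ is within $1/M$ of $p$ or $1-p$.

The moments $\mathbb E\hat q$ and $\mathbb E\hat q^2$ are the probabilities that one or two independent uniform points lie in the set. By pseudorandomness, $\mathbb E(\hat q-q)^2$ is negligible. This holds both for independent keys and for keys expanded from a seed.

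It follows that almost all seeds are good. It also follows that rejection sampling from these sets with $\kappa M^3$ trials fails with negligible probability. A table changes each density negligibly.

**Hybrids:** In hybrid $j$, generate the first $j$ points ideally, obtaining a table $\Gamma_j$. Publish $\mathcal O(c^{\Gamma_j})$, and generate the remaining points by real sampling with the labels $c^{\Gamma_j}$. Hybrids 0 and $n$ are the two experiments in the lemma.

Points after the $j$th can be sampled from the published circuit. To compare hybrids $j-1$ and $j$, it therefore suffices to compare that circuit together with the first $j$ points.

Generate the keys and the first $j-1$ ideal points. Write $\Gamma=\Gamma_{j-1}$, and choose an independent uniform point $x=(b,u)$ as the $j$th point. Consider three experiments:

- **(a)** Publish $\mathcal O(c^\Gamma)$ and condition on $c^\Gamma(x)=y$.
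- **(b)** Publish $\mathcal O(c^\Gamma)$ and condition on $x$ being marked with knot $a$.
- **(c)** Add $x\mapsto\pi_j$ to the table and publish the obfuscated label circuit, without conditioning.

Conditioning makes $u$ uniform on the relevant set. It reweights the keys, the earlier points and $b$ by $\hat q/\mathbb E\hat q$. By the density estimate, this reweighting has negligible effect in total variation.

Up to negligible error, hybrid $j-1$ is thus the mixture of (a) over $y\sim\mathrm{Bernoulli}(\pi_j)$. If example $j$ is weak, hybrid $j$ is the mixture of (b) over $a\in\{a_-,a_+\}$ with mean $\pi_j$. If it is strong, hybrid $j$ is (c).

**Puncturing:** We use the punctured-program method of Sahai & Waters (2014). Consider each experiment before conditioning, and include the indicator of its conditioning event in the output.

Puncture all keys of block $b$ at $u$. Except with negligible probability, the sampling of earlier points never touches $x$, so it can use the punctured keys. Replace the label circuit by an equivalent one built from these keys, the other blocks' keys, $\Gamma$, and the label of $x$ as a hard-wired bit. Obfuscation security makes this change indistinguishable.

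The function values at $u$ now affect only that bit and the indicator. By puncturing security, replace these values with independent uniform values. The conditioning events have inverse-polynomial probability, so indistinguishability survives conditioning.

After the replacement, the bit and the indicator are jointly independent of $x$, the earlier points and the keys in the circuit. Conditionally, the bit has mean $y$ in (a), mean $a$ in (b), and mean $\pi_j$ in (c). After mixing over $y$ or $a$, it is $\mathrm{Bernoulli}(\pi_j)$ in every case. The resulting distributions coincide, so adjacent hybrids are indistinguishable. There are polynomially many hybrids, which proves the lemma. $\square$

### C.2 PROOF OF LEMMA 2

We first need a fact about the point functions $I_\alpha(\beta)=\mathbf 1\{\beta=\alpha\}$. Statements of this kind are known (Boyle et al., 2014; Bitansky et al., 2016). We include a short proof.

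**Lemma 3.** *For uniform $\alpha\in\{0,1\}^\kappa$ and fixed polynomial padding, $\mathcal O(I_\alpha)\approx\mathcal O(0)$.*

*Proof.* Suppose a distinguisher has inverse-polynomial advantage for infinitely many $\kappa$. Given a circuit $C$ on $\kappa$ bits, estimate its acceptance probability on $\mathcal O(C(\cdot\oplus\xi))$, with $\xi$ uniform. If $C$ has exactly one satisfying input, this distribution is indistinguishable from $\mathcal O(I_\alpha)$. If it has none, it is indistinguishable from $\mathcal O(0)$. Polynomially many trials separate the two cases with negligible error.

Valiant & Vazirani (1986) give an efficient random restriction of a circuit's satisfying set that leaves exactly one element with probability $\Omega(1/\kappa)$, whenever the set is nonempty. Let $G$ be a length-doubling pseudorandom generator. Apply this restriction $\kappa^2$ times independently to $\mathbf 1\{G(\cdot)=w\}$, and run the test above on each result. This decides whether $w$ lies in the range of $G$, contradicting pseudorandomness. The padding need only cover these circuits. $\square$

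We now hide the secrets $s_b$ among decoys, along a path in a random tree code. The program will be able to recover the path from any accepted input.

**Decoys:** Let inputs $z$ have $d$ bits. Put $B=d+\kappa$, and let $Q$ be the least power of two that is at least $512B$. Draw independent uniform secrets $s_{b,i}$ for $1\le i\le Q$, and set

$$\mathcal L_b(z)=\{i:A_b(s_{b,i};z)=1\}.$$

Hoeffding's inequality gives $\Pr[|\mathcal L_b(z)|>Q/16]\le e^{-Q/512}\le e^{-B}$. Except with negligible probability, all lists therefore have size at most $Q/16$, simultaneously for all $b$ and $z$. Fix such decoys.

**Paths:** Independently draw $B$-wise independent hash functions $f_b:\{0,1\}^b\to\{1,\dots,Q\}$. These have polynomial-size descriptions. For $\beta\in\{0,1\}^\kappa$, define

$$s(\beta)_b=s_{b,f_b(\beta_1,\dots,\beta_b)}.$$

Let $S_0(z)$ contain only the empty string, and put

$$S_b(z)=\{\beta\in S_{b-1}(z)\times\{0,1\}:f_b(\beta)\in\mathcal L_b(z)\}.$$

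The set $S_{b-1}(z)$ is independent of $f_b$. Given that its size is at most $B$, the probability that $|S_b(z)|\ge B$ is at most

$$\binom{2B}{B}16^{-B}\le4^{-B}.$$

A union bound over $b$ and $z$ shows that all these sets have size at most $B$, except with negligible probability.

**An equivalent program:** Choose $\alpha\in\{0,1\}^\kappa$ uniformly and independently. Over the original draw of the decoys, the components of $s(\alpha)$ are independent and uniform. We may thus use them as the secrets in the lemma.

For a circuit $I$, define $\Lambda_I(z)$ as follows. Compute $S_1(z),\dots,S_\kappa(z)$, returning $\bot$ if any has size above $B$. Search for $\beta\in S_\kappa(z)$ with $I(\beta)=1$. Return $\Lambda(s(\beta);z)$ for the first such $\beta$, and $\bot$ if there is none. This circuit has the polynomial size claimed in the lemma.

If $\Lambda(s(\alpha);z)\ne\bot$, every predicate accepts, so $\alpha\in S_\kappa(z)$. Moreover, $I_\alpha$ accepts no other path. Outside the negligible events above, $\Lambda_{\mathcal O(I_\alpha)}$ is therefore equivalent to $\Lambda(s(\alpha);\cdot)$. Consequently,

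$$\mathcal O(\Lambda(s(\alpha);\cdot))\approx\mathcal O(\Lambda_{\mathcal O(I_\alpha)})\approx\mathcal O(\Lambda_{\mathcal O(0)})\approx\mathcal O(\bot).$$

The first and last steps use functional equivalence. The middle step uses Lemma 3, since the decoys and hash functions are independent of $\alpha$. $\square$
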